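# The Volume Horizon: When a Watermark Key Can Replace a Log Under Local Editing

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider that must identify its generated text can keep a watermark key or a log of its outputs. We determine what a key can achieve when it serves $N$ outputs, the detector does not see the prompts, and the outputs together must be statistically indistinguishable from the model's.

Our main result covers every language model with i.i.d. prompts. It assumes an editor that rewrites tokens independently given the original, with bounded insertions and deletions, and a false-positive level $\alpha$ exponentially small in the length $L$. Up to $o(L)$ nats, the best coverage is the largest probability with which some description $U$ of one output satisfies
$$\imath(U;\text{edited text})\ \ge\ \ln(1/\alpha)+\max\{\imath(U;\text{prompt}),\ \ln N\},$$
where $\imath$ is information density. Thus the cost of not knowing the prompt and the cost of volume do not add: only the larger is paid.

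For memoryless models and editors we obtain the exact error exponent, a strong converse, and an exact criterion for when a key is as good as a log. The converse rests on a structure lemma: edited text has a polynomial-size description once one conditions on information it shares with the original. The results are first-order in $L$. They do not restrict schemes that are hidden only from efficient observers.

## 1 Introduction

Marking duties such as Article 50 of the EU Artificial Intelligence Act apply to deployments, and a deployment issues many outputs. Zhao et al. (2026) compare two ways of meeting such a duty. A watermark (T1) is checked from a key and the text. A retrieval test (T2) is checked against a log. They prove that a watermark with per-token distortion $\gamma$, under an editor with contraction coefficient $\eta$, needs length of order $1/(\eta\gamma)$. They recommend the log for shorter text.

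That analysis leaves the choice between the two mechanisms open. Its $\gamma$ is measured for a fixed key, so the bound says almost nothing about distortion-free schemes, which distort heavily for each key and not at all on average. Its log has no coverage guarantee. Neither result involves the number of outputs.

Volume matters because a reused key eventually shows in the outputs, while every additional key is another chance of a false positive. One fresh key per output costs $\ln N$ nats of evidence. A detector without the prompt must also spend evidence on searching over what the model might have been asked. The obvious scheme pays both costs in full. We show that one search can pay for both, and that no scheme does better.

**Contributions.**

- We prove a **volume horizon for every language model** (Theorem 1). It holds for local editors, exponentially small $\alpha$ and large $L$. The key and the generator's memory are unrestricted.
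- We give a **matching scheme with exactly zero visible distortion** (Theorem 2). Its false-positive guarantee holds for every fixed text.
- For memoryless models and editors we find the **exact exponent** (Theorem 3). Under a mild condition on the editor, it also covers a fixed level such as $\alpha=1\%$. It implies a first-order horizon in terms of the sampling entropy $H$ per token,
$$L\ \gtrsim\ \frac{\ln(1/\alpha)+(1-\eta)\ln N}{\eta H},$$
which is attained for a natural class of models under redaction (Corollary 1).
- We **decide when the log is needed** in the memoryless case, for editors that treat distinct tokens differently (Corollary 2). A key matches the log exactly when the sampling entropy covers the entropy lost to editing plus the false-positive exponent.

## 2 Related Work

**Distortion-free watermarks and key reuse.** Kuditipudi et al. (2024) construct robust watermarks that preserve the law of one output. Wu et al. (2024) show that key collisions bias repeated generations and that searching many keys inflates false positives. Christ et al. (2024) and Christ and Gunn (2024) hide the watermark from efficient observers over many outputs. Our notion of hiding is statistical.

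**Information-theoretic limits.** He et al. (2026) characterize optimal detection for one output. Li et al. (2026) show that attribution among $N$ users takes $(1+o(1))\ln N/h$ tokens at entropy rate $h$, for a decoder that holds the prompt. Gilani et al. (2026) and Guo et al. (2026) treat next-token distributions as channel states and derive multi-bit capacities, the latter through the theory of Gelfand and Pinsker (1980). The $R=0$ endpoint of our exponent is the Gelfand–Pinsker expression. We know of no earlier matching bounds in $N$ for a detector that lacks the prompt.

**Logs and common randomness.** Retrieval as a defense against paraphrase is due to Krishna et al. (2023). The capacity of identification against a database is classical (Willems et al., 2003), and Proposition 1 is a version of it. At fixed $\alpha$, our threshold has the form of a common-randomness capacity (Ahlswede and Csiszár, 1998; Ahlswede and Cai, 2006).

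**Techniques.** Our scheme combines Poisson matching (Li and Anantharam, 2021) with soft local times (Popov and Teixeira, 2015). Lemma 1 is in the spirit of the decompositions of Austin (2018, 2020) and Eldan, Lehec and Shenfeld (2020). Those results give components that are concentrated, nearly product, or nearly Gaussian. We need components with short descriptions, indexed by information that survives editing.

## 3 Problem Formulation

A prompt $S$ has law $\pi$ on a finite set of any size. The model answers with $X\in\mathcal X^L$ drawn from $Q(\cdot\mid S)$. Write $\mu$ for the law of $(S,X)$. An editor $W(y\mid x)$ produces a string $Y$ over a finite alphabet $\mathcal Y$. As in Zhao et al. (2026), third-party text follows the unwatermarked model, and we write $\nu$ for its law after editing. Logarithms are natural. A divergence such as $D(P_{Y|U}\|\nu)$ is averaged over the conditioning variable.

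**Definition 1** (Local editor). $W$ is *$b$-local* if, given $x$, it draws $L$ independent strings of length at most $b$ and concatenates them. The law of each string may depend on its position and on all of $x$.

This includes independent substitution, redaction, insertion and deletion. It also includes parallel resampling by a model that reads the whole original.

**Definition 2** (Mechanism). A *mechanism of volume $N$* has a key $K$ independent of i.i.d. prompts $S_1,\dots,S_N$. It produces $X_1,\dots,X_N$ from the key and prompts by any randomized rule. Put $Z_i=(S_i,X_i)$. Its detector flags $y$ with probability $\varphi(K,y)$ in the *keyed* model T1, and with probability $\varphi(K,Z^N,y)$ in the *logged* model T2.

**Definition 3** (Calibration and coverage). A mechanism is *$\alpha$-calibrated* if an independent $Y\sim\nu$ is flagged with probability at most $\alpha$. It is *pointwise* $\alpha$-calibrated if this holds for each fixed $y$. Its *coverage* $c$ is the probability that an edited copy of a uniformly chosen output is flagged. All probabilities include the key.

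**Definition 4** (Visible distortion). $\Delta=\frac1N D(P_{Z^N}\|\mu^{N})$, with the key averaged out.

A stateless watermark with per-key distortion $\gamma$ per token has $\Delta\le\gamma L$, by convexity. If $\Delta=0$, even an observer of all prompts and outputs cannot tell that a watermark is present.

**The benchmark.** Let $(S,X)\sim\mu$ and $Y\sim W(\cdot\mid X)$. A *description* is a finite random variable $U$ with $U-(S,X)-Y$ a Markov chain. Write $p$ for the joint law, $\imath(u;y)=\ln\frac{p(u|y)}{p(u)}$, and similarly $\imath(u;s)$. Define
$$\Gamma(N,\alpha)=\sup_U\ \Pr\Big[\imath(U;Y)\ge\ln\tfrac1\alpha+\max\{\imath(U;S),\ln N\}\Big].\tag{1}$$
This quantity involves one output and no key.

## 4 The Impossibility Theorem

**Theorem 1** (Volume horizon). *Fix $\varepsilon\in(0,1)$, $b$ and $\mathcal Y$. There is $L_0$ such that the following holds for all $L\ge L_0$, all $\pi$ and $Q$, every $b$-local editor, every $N$, and every $\alpha\le e^{-\varepsilon L}$. Each $\alpha$-calibrated keyed mechanism of volume $N$ has*
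$$c\ \le\ \Gamma(N,\alpha e^{\varepsilon L})+\varepsilon+\sqrt{\Delta/2}.$$

The difficulty is that a mechanism need not use a codebook. Its key could hide an arbitrary function of the text. The next lemma shows that editing leaves only codebook-like structure.

**Lemma 1** (Structure of edited text). *Fix $\delta>0$, $b$ and $\mathcal Y$. There is a constant $d$ and, for each large $L$, a set $\Sigma$ of laws on $\mathcal Y^*$ with $\ln|\Sigma|\le L^d$ and the following property. For every law of $X$ and every $b$-local editor, there is a random $\sigma\in\Sigma$ with $\sigma-X-Y$ and*
$$I(\sigma;X\mid Y)\le\delta L,\qquad \mathbb E\ln\frac{P(Y\mid\sigma)}{\sigma(Y)}\le\delta L.$$

So the originals split into clusters. The edited text reveals almost as much about the cluster as the original does, and each edited cluster is described by polynomially many bits. Appendix A gives the proof.

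*Proof sketch of Theorem 1 (full proof in Appendix B).* Apply Lemma 1 to the output law under each key, and put $U=(K,\sigma)$. On a flagged output, the key supplies about $\ln(1/\alpha)$ nats of information about $Y$. The cluster supplies a further $r$ nats.

Since $Y$ reveals the cluster, $r$ is at least about the information that the cluster carries on the prompt. Also $r$ is at least about $\ln N$. Otherwise, a list of far fewer than $N$ clusters would suffice to detect the watermark. That list has $o(N)$ bits, and so few bits cannot expose most of $N$ outputs that look independent. $\square$

## 5 Matching Bound and Computed Frontier

**Theorem 2** (Achievability). *For all $\pi,Q,W,N$ and all $\alpha,\varepsilon\in(0,1)$, there is a pointwise $\alpha$-calibrated keyed mechanism with $\Delta=0$ and*
$$c\ \ge\ \Gamma(N,\varepsilon\alpha)-3\varepsilon.$$

*Proof.* Choose $U$ within $\varepsilon$ of the supremum in $\Gamma(N,\varepsilon\alpha)$. The key holds an independent rate-one Poisson process on $[0,\infty)$ for each value $u$. Let $T(u)$ be its first point.

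The generator keeps a pointer into each process, initially at $0$. On prompt $s$, it advances pointer $u$ at speed $p(u\mid s)$ until some pointer reaches a new point. If that pointer is $u$, it outputs $X\sim p(\cdot\mid u,s)$.

By the strong Markov property, the unread parts of the processes are fresh after each round. Hence the winner $U_i$ has law $p(\cdot\mid S_i)$ and the elapsed time $\xi_i$ is a unit exponential. Given $S_i$, they are independent of each other and of the past. The outputs are therefore i.i.d. from $\mu$, so $\Delta=0$.

The detector flags $y$ if $T(u)\le\alpha\,p(u\mid y)$ for some $u$, and never flags $y$ with $\nu(y)=0$. For fixed $y$, the flag probability is at most $\sum_u\alpha\,p(u\mid y)=\alpha$.

After round $i$, the winning pointer sits on a point of its process, so
$$T(U_i)\le\sum_{j\le i}\xi_j\,p(U_i\mid S_j).$$
Given $(S_i,U_i,Y_i)$, the right side has mean $p(U_i\mid S_i)+(i-1)p(U_i)$. Markov's inequality bounds the miss probability by
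$$\mathbb E\min\Big\{1,\ \frac{p(U\mid S)+Np(U)}{\alpha\,p(U\mid Y)}\Big\}.$$
On the event defining $\Gamma(N,\varepsilon\alpha)$, the ratio is at most $2\varepsilon$. $\square$

The numerator is a sum because different prompts mostly consume different parts of the key. This is why (1) contains a maximum of logarithms.

**The frontier.** In the *memoryless* case, a prompt is a sequence of $L$ i.i.d. contexts. Each context determines the law of its token, and the editor acts through the same channel $W$ at each position. In this case $(S,X,Y)$ denotes a single position, over fixed finite alphabets. Define
$$\Theta(R)=\max_{U-(S,X)-Y}\ \big[I(U;Y)-\max\{R,\ I(U;S)\}\big].\tag{2}$$
By the support lemma (Csiszár and Körner, 2011), $|\mathcal S||\mathcal X|+1$ values of $U$ suffice.

**Theorem 3** (Exact exponent). *Consider keyed mechanisms in the memoryless case, with volume $N=\lceil e^{RL}\rceil$ and level $\alpha=\alpha_0e^{-EL}$. Here $R>0$, $E\ge0$ and $\alpha_0\in(0,1]$ are fixed, and $L\to\infty$.*

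*(a) If $E<\Theta(R)$, then $c\to1$ is attainable with pointwise calibration and $\Delta=0$. It is also attainable by a stateless generator with $\Delta\to0$.*

*(b) If $E>\Theta(R)$ and $E>0$, then $\Delta=o(L)$ forces $c\to0$.*

*(c) Suppose $E=0>\Theta(R)$, and some output symbol has positive probability under every input token. Then $c\le\alpha_0+\sqrt{\Delta/2}+o(1)$.*

Appendix C gives the proof. By (b), beyond the frontier a reliable watermark must have positive visible distortion per token. The threshold in (c) is
$$R>\max\{I(U;Y):I(U;Y)\ge I(U;S)\}.$$

**Corollary 1** (Entropy horizon). *In the memoryless case, let $H=H(X\mid S)$ and $\eta=\sup_U I(U;Y)/I(U;X)$. Then*
$$\Theta(R)\le\eta H-(1-\eta)R.$$
*Suppose further that each token determines its context, as when the model chooses among synonyms, and that $W$ redacts each token with probability $\rho$. Then*
$$\Theta(R)=\min\{(1-\rho)H-\rho R,\ \ (1-\rho)H(X)-R\}.$$

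*Proof.* Put $m=\max\{R,I(U;S)\}$. Then $I(U;Y)\le\eta I(U;X)\le\eta(m+H)$, and subtracting $m\ge R$ gives the first claim.

Under redaction, $I(U;Y)=(1-\rho)I(U;X)$. The first claim and $I(U;Y)\le I(X;Y)$ give the upper bound.

For the lower bound, let $U$ contain an independent sample $X^{(s)}\sim Q(\cdot\mid s)$ for every context $s$, with $X=X^{(S)}$. Let $U$ also reveal $S$ with probability $\lambda$. Then $I(U;S)=\lambda H(S)$ and $I(U;X)=\lambda H(S)+H$. Choose $\lambda$ so that $\lambda H(S)=\min\{R,H(S)\}$. $\square$

The coefficient $\eta$ is at most the KL contraction coefficient of $W$. Multiplying $E\le\eta H-(1-\eta)R$ by $L$ gives the horizon displayed in the introduction.

## 6 When the Log Is Needed

Define $\Gamma_{\log}(N,\alpha)=\Pr\big[W(Y\mid X)/\nu(Y)\ge N/\alpha\big]$ under the unwatermarked model.

**Proposition 1** (The log's horizon). *For every model and editor, some logged mechanism has $\Delta=0$, is pointwise $\alpha$-calibrated, and has $c\ge\Gamma_{\log}(N,\alpha)$. Conversely, for $\varepsilon\in(0,1)$, every $\alpha$-calibrated logged mechanism has*
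$$c\le\Gamma_{\log}(N,\alpha/\varepsilon^2)+\alpha+\varepsilon+\sqrt{2\Delta}.$$

*Proof.* Sample from the model, and flag $y$ if $\nu(y)>0$ and some logged $x$ has $W(y\mid x)\ge(N/\alpha)\nu(y)$. Markov's inequality and a union bound give pointwise calibration. The coverage bound is immediate.

For the converse, put $\tau=\varepsilon^2N/\alpha$. Let $\ell_j(y)$ be $W(y\mid X_j)/\nu(y)$ if this is at most $\tau$, and zero otherwise. By Pinsker's inequality, the truncation removes coverage at most $\Gamma_{\log}(N,\alpha/\varepsilon^2)+\sqrt{\Delta/2}$.

Let $\bar\ell_j=\mathbb E[\ell_j\mid Z_{<j}]$. Martingale differences are orthogonal, so
$$\mathbb E\Big\|\sum_j(\ell_j-\bar\ell_j)\Big\|_{L^2(\nu)}^2\le\tau N.$$
Also $\mathbb E\|\varphi\|_{L^2(\nu)}^2\le\alpha$. By Cauchy–Schwarz, replacing each $\ell_j$ by $\bar\ell_j$ changes coverage by at most $\sqrt{\alpha\tau/N}=\varepsilon$.

Finally, $\bar\ell_j\nu\le P_{Y_j|Z_{<j}}$. The chain rule and Pinsker's inequality bound the remaining coverage by $\alpha+\sqrt{\Delta/2}$. $\square$

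In the memoryless case, the log therefore has exponent $I(X;Y)-R$.

**Corollary 2** (Key versus log). *In the memoryless case, suppose distinct tokens have distinct laws $W(\cdot\mid x)$. Then $\Theta(R)=I(X;Y)-R$ if and only if $R\ge I(X;S)$. On the log's frontier $R+E=I(X;Y)$, this condition is*
$$H(X\mid S)\ \ge\ H(X\mid Y)+E.$$

*Proof.* If $R\ge I(X;S)$, take $U=X$. Conversely, equality requires a maximizer in (2) with $I(U;Y)=I(X;Y)$ and $I(U;S)\le R$. The first condition says $I(X;Y\mid U)=0$. Since the laws $W(\cdot\mid x)$ are distinct, $U$ then determines $X$. Hence $I(X;S)\le I(U;S)\le R$. $\square$

**Remark 1** (A worked example). Take the synonym model of Corollary 1 with $\rho=\frac12$, $H=0.3$, $H(X)=3$, $N=10^9$ and $\alpha=10^{-2}$. The first-order expressions give the following lengths. They illustrate the formulas and are not finite-length guarantees.

| Mechanism | First-order length | Tokens |
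|---|---|---|
| Log | $\ln(N/\alpha)\,/\,[(1-\rho)H(X)]$ | 17 |
| Key, ignoring volume | $\ln(1/\alpha)\,/\,[(1-\rho)H]$ | 31 |
| **Optimal key** | $[\ln(1/\alpha)+\rho\ln N]\,/\,[(1-\rho)H]$ | **100** |
| Fresh key per output | $\ln(N/\alpha)\,/\,[(1-\rho)H]$ | 169 |

The first two rows are the lower bounds that follow from earlier single-output and database arguments. The last row is the upper bound from a union over keys. The optimum lies strictly between them.

## 7 Discussion

**What a log buys.** A log also has a horizon, and it grows as $\ln N$. Its advantage is that it never pays for the prompt. Indeed, taking $U=X$ in (1) recovers the log's condition whenever $\imath(X;S)\le\ln N$. The advantage is largest for formulaic answers to diverse prompts, which is the regulated setting that motivated Zhao et al. (2026).

**What state buys.** Theorem 1 allows any generator memory. In the memoryless case, Theorem 3(a) reaches the same exponent without memory. State turns vanishing visible distortion into zero distortion, but it does not move the frontier.

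## 8 Conclusion

Under local editing and exponentially small false-positive levels, a statistically invisible watermark is governed by one condition on one output. The edited text must carry enough information to pay for the false-positive level and for the larger of prompt uncertainty and volume. For memoryless models, this gives the exact frontier and shows when a log can be replaced by a key.

## Limitations

Theorem 1 assumes conditionally independent edits, so it does not cover a general autoregressive paraphraser. Fixed $\alpha$ is treated only in the memoryless case, under the condition in Theorem 3(c). The threshold $L_0$ is very large and depends on the output alphabet, so lower-order terms may dominate at sentence length.

The matching scheme uses the prompt distribution and the edit channel, samples whole responses, and is not efficient. The converse concerns statistical visibility and supplies no efficient distinguisher. We report no experiments.

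## References

- R. Ahlswede and N. Cai. 2006. Watermarking identification codes with related topics on common randomness. In *General Theory of Information Transfer and Combinatorics*.
- R. Ahlswede and I. Csiszár. 1998. Common randomness in information theory and cryptography II. *IEEE Trans. Inf. Theory*.
- T. Austin. 2018. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*.
- T. Austin. 2020. Multi-variate correlation and mixtures of product measures. arXiv:1809.10272.
- H.-B. Chen, S. Chewi, and J. Niles-Weed. 2021. Dimension-free log-Sobolev inequalities for mixture distributions. *J. Funct. Anal.*
- M. Christ and S. Gunn. 2024. Pseudorandom error-correcting codes. *CRYPTO*.
- M. Christ, S. Gunn, and O. Zamir. 2024. Undetectable watermarks for language models. *COLT*.
- I. Csiszár and J. Körner. 2011. *Information Theory*, 2nd edition. Cambridge.
- P. Cuff. 2013. Distributed channel synthesis. *IEEE Trans. Inf. Theory*.
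- R. Eldan, J. Lehec, and Y. Shenfeld. 2020. Stability of the logarithmic Sobolev inequality via the Föllmer process. *Ann. IHP Probab. Stat.*
- S. Gelfand and M. Pinsker. 1980. Coding for channel with random parameters. *Probl. Control Inf. Theory*.
- A. Gilani et al. 2026. ArcMark: Distortion-free multi-byte LLM watermark via optimal transport. arXiv:2602.07235.
- S. Guo, T. Kann, T. Baluta, and M. Bloch. 2026. Covert multi-bit LLM watermarking. arXiv:2605.16709.
- H. He et al. 2026. Fundamental limits of statistical watermarking for LLMs with fixed and optimizable common randomness. arXiv:2611.19305.
- K. Krishna et al. 2023. Paraphrasing evades detectors of AI-generated text, but retrieval is an effective defense. *NeurIPS*.
- R. Kuditipudi et al. 2024. Robust distortion-free watermarks for language models. *TMLR*.
- J.-M. Lasry and P.-L. Lions. 1986. A remark on regularization in Hilbert spaces. *Israel J. Math.*
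- C. T. Li and V. Anantharam. 2021. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*.
- X. Li et al. 2026. Watermark forensics for generative models. arXiv:2607.13003.
- K. Marton. 1986. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*.
- F. Otto and C. Villani. 2000. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*
- Y. Polyanskiy and Y. Wu. 2016. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*.
- S. Popov and A. Teixeira. 2015. Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.*
- H. Tyagi and S. Watanabe. 2020. Strong converse using change of measure arguments. *IEEE Trans. Inf. Theory*.
- C. Villani. 2009. *Optimal Transport: Old and New*. Springer.
- F. Willems, T. Kalker, J. Goseling, and J.-P. Linnartz. 2003. On the capacity of a biometrical identification system. *ISIT*.
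- A. Winter. 2016. Tight uniform continuity bounds for quantum entropies. *Commun. Math. Phys.*
- Y. Wu et al. 2024. Distortion-free watermarks are not truly distortion-free under watermark key collisions. arXiv:2406.02603.
- Y. Zhao, J. Wu, T. Zheng, Y. Liu, D. Guo, and S. M. Yiu. 2026. The provenance horizon: Short regulated text resists reliable watermarking under editing.

## A Proof of Lemma 1

It suffices to find a finite $U$ with $U-X-Y$ and laws $\sigma_u\in\Sigma$ such that
$$I(U;X\mid Y)\le\delta L,\qquad D(P_{Y|U}\|\sigma_U)\le\delta L.$$
Replacing $U$ by its function $\sigma_U$ preserves both bounds, by data processing and convexity.

**Step 1: remove insertions and deletions.** Group the editor's pieces into blocks of $\ell$. Let $\hat Y$ be the sequence of concatenated blocks. Its coordinates are independent given $X$ and lie in a fixed finite alphabet. For a large constant $\ell$ and $L\ge\ell$,
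$$H(\hat Y\mid Y)\le\lceil L/\ell\rceil\ln(b\ell+1)\le\delta L/2.$$
Moreover, $I(U;X\mid Y)\le I(U;X\mid\hat Y)+H(\hat Y\mid Y)$, and concatenation cannot increase divergence. So it suffices to treat $\hat Y$, with $\delta/2$ in place of $\delta$.

After renaming, assume $Y\in[q]^L$ has independent coordinates given $X$, with $q\ge2$. Write $d_H$ for Hamming distance and $\omega(\theta)=h_2(\theta)+\theta\ln(q-1)$, where $h_2$ is binary entropy. Fix $\theta\le\frac14$ with $2\omega(2\theta)\le\delta$. We then choose constants $A,\zeta,T,\tau$ in that order, depending only on $q$ and $\theta$.

**Step 2: add Gaussian noise.** Put $n=qL$ and choose $A$ with $72q/A^2\le\theta$. Let $V\in\mathbb R^n$ be $A$ times the one-hot encoding of $Y$.

For a random vector $\xi$, write $\xi^{[u]}$ for $\xi$ plus independent $N(0,uI)$ noise. Let $\mathsf h$ be differential entropy and $F(\xi)=\mathbb E|\nabla\ln p_\xi(\xi)|^2$ the Fisher information. We use these standard facts, also conditionally:

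- $\frac{d}{du}\mathsf h(\xi^{[u]})=\frac12F(\xi^{[u]})$.
- $F(\xi^{[u]})$ is nonincreasing in $u$ and at most $\min\{F(\xi),n/u\}$.
- The negative log-density of $\xi^{[u]}$ has Hessian at most $I/u$.

If $\mathbb E|\xi-\xi'|^2\le w^2n$, they imply (compare Polyanskiy and Wu, 2016)
$$\big|\mathsf h(\xi^{[u]}\mid U)-\mathsf h(\xi'^{[u]}\mid U)\big|\le n\Big(\frac{w}{\sqrt u}+\frac{w^2}{2u}\Big).\tag{3}$$
To see this, use the same noise in both vectors and bound one entropy by the cross-entropy against the other density. Expand that negative log-density using the Hessian bound, and apply Cauchy–Schwarz to the linear term.

Let $1/\zeta$ be a large integer. Since $F(V^{[1]})\le n$, some $s\in\{1,1+\zeta,\dots,2-\zeta\}$ satisfies
$$F_0:=F(V^{[s]})\le F(V^{[s+\zeta]})+\zeta n.\tag{4}$$
Let $p=e^{-\Phi}$ be the density of $V^{[s]}$. Then $\nabla^2\Phi\preceq I$ and $F_0\le n$.

**Step 3: smooth the potential.** For $\tau\le\frac12$, take the sup-convolution (Lasry and Lions, 1986)
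$$\Psi(y)=\max_x\Big\{\Phi(x)-\frac{|x-y|^2}{2\tau}\Big\}.$$
The objective is $(1/\tau-1)$-strongly concave. Its maximizer $x(y)$ is therefore smooth and $\frac1{1-\tau}$-Lipschitz. Also
$$\nabla\Psi(y)=\frac{x(y)-y}{\tau}=\nabla\Phi(x(y)),$$
so $\nabla\Psi$ is $\Lambda$-Lipschitz with $\Lambda=3/\tau$.

Expanding $\Phi$ around $x(y)$ and around $y$, respectively, with $\nabla^2\Phi\preceq I$, gives
$$\frac{\tau(1-\tau)}2|\nabla\Psi|^2\ \le\ \Psi-\Phi\ \le\ \frac{\tau}{2(1-\tau)}|\nabla\Phi|^2.\tag{5}$$

**Step 4: run a diffusion.** Let $U$ be a fresh copy of $V$. With an independent standard Gaussian $G$ and Brownian motion $B$, set
$$\xi_0=U+\sqrt s\,G,\qquad d\xi_t=-\nabla\Psi(\xi_t)\,dt+\sqrt2\,dB_t.$$
For a density $\rho$, define
$$\mathcal F(\rho)=\int\rho\,(\ln\rho+\Psi)=D(\rho\|p)+\mathbb E_\rho(\Psi-\Phi)\ge0,\qquad \mathcal I(\rho)=\mathbb E_\rho|\nabla\ln\rho+\nabla\Psi|^2.$$
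The potential $\Psi$ is smooth with bounded Hessian, and $e^{-\Psi}$ is integrable. For such a diffusion started from a finite Gaussian mixture, the laws $\rho_t$ satisfy
$$\mathcal F(\rho_t)+\int_0^t\mathcal I(\rho_u)\,du=\mathcal F(\rho_0),\qquad W_2^2(\rho_0,\rho_t)\le t\int_0^t\mathcal I(\rho_u)\,du,\tag{6}$$
where $W_2$ is the quadratic Wasserstein distance (Otto and Villani, 2000; Villani, 2009, Chapter 24).

Unconditionally, $\rho_0=p$, and (5) gives $\mathcal F(p)\le\frac{\tau F_0}{2(1-\tau)}\le\tau n$. So for every $t\le T$, (5) and (6) give
$$W_2^2(p,\rho_t)\le T\tau n,\qquad \mathbb E|\nabla\Psi(\xi_t)|^2\le\frac{F_0}{(1-\tau)^2}.\tag{7}$$

Now apply (6) to the laws $\rho_t^U$ conditional on $U$. Their mean initial energy is
$$\mathcal F(p)+I(U;\xi_0)\le\tau n+L\ln q\le2n.$$
Hence some $t\in(0,T]$ has $\mathbb E\,\mathcal I(\rho_t^U)\le2n/T$. Fix this $t$. By (7) and the triangle inequality in $L^2$,
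$$\sqrt{F(\xi_t\mid U)}\le\frac{\sqrt{F_0}}{1-\tau}+\sqrt{2n/T}.$$
For $T$ large and $\tau$ small, we obtain $F(\xi_t\mid U)\le F_0+\zeta n$.

**Step 5: return to the true law.** By (7), couple $\xi_t$ with $\xi'\sim p$ so that $\mathbb E|\xi_t-\xi'|^2\le T\tau n$. Take $\tau$ small enough that $T\tau\le1$ and that the errors in (3) at $u=\zeta$ and $u=\zeta/2$ sum to at most $\zeta^2n/4$. Then
$$\frac\zeta4F(\xi'^{[\zeta]}\mid U)\le\mathsf h(\xi'^{[\zeta]}\mid U)-\mathsf h(\xi'^{[\zeta/2]}\mid U)\le\frac\zeta4F(\xi_t\mid U)+\frac{\zeta^2n}4.$$

Write $\tilde Y=\xi'+\sqrt\zeta\,G'$ with a fresh standard Gaussian $G'$. It has the law of $V^{[s+\zeta]}$. Glue the two constructions by identifying these vectors, making $(X,Y)$ independent of the diffusion variables given $\tilde Y$. Then $U-\tilde Y-Y-X$ is a Markov chain. By (4),
$$\mathbb E|\nabla\ln P(U\mid\tilde Y)|^2=F(\tilde Y\mid U)-F(\tilde Y)\le3\zeta n.$$

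Given $X$, the law of $\tilde Y$ is a product. Each factor is a law on a ball of radius $A$ convolved with a Gaussian of variance in $[1,2]$. Each such factor satisfies the log-Sobolev inequality
$$\operatorname{Ent}(f)\le C\,\mathbb E\big[|\nabla f|^2/f\big]$$
with $C$ depending only on $A$ (Chen et al., 2021), and the inequality tensorizes. Apply it to $f=P(u\mid\cdot)$, sum over $u$, and average over $X$. For $\zeta$ small this gives
$$I(U;Y\mid X)\le I(U;\tilde Y\mid X)\le3C\zeta n\le2\theta^2L.$$

Marton's inequality (1986) states that a law $P$ can be coupled with a product law $P'$ on $[q]^L$ so that $\mathbb E\,d_H\le\sqrt{L\,D(P\|P')/2}$. Applying it given $(X,U)$ yields $Y'\sim W(\cdot\mid X)$ with $U-X-Y'$ and $\mathbb E\,d_H(Y,Y')\le\theta L$.

Since $I(U;X)\le I(U;Y)$ and $H(Y')=H(Y)$, Fano's inequality gives
$$I(U;X\mid Y')=I(U;X)-I(U;Y')\le H(Y'\mid U)-H(Y\mid U)\le\omega(\theta)L\le\delta L.$$
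The triple $(U,X,Y')$ will be the one required by the lemma.

**Step 6: describe each cluster.** Replace $B$ by its piecewise linear interpolation $B'$ on $k$ equal steps of $[0,t]$. By Grönwall's inequality, $\xi_t$ changes by at most $\sqrt2\,\Lambda e^{\Lambda T}\int_0^t|B_u-B'_u|\,du$. This has mean square at most $\Lambda^2e^{2\Lambda T}T^3n/(2k)$, which is at most $n$ for a large constant $k$.

Add $\sqrt\zeta\,G'$ to the new endpoint and clip each coordinate to $[0,A]$. The result is $f_U(g)$, where $g\in\mathbb R^{(k+2)n}$ is standard Gaussian and independent of $U$. Grönwall's inequality also shows that every $f_u$ is $\Lambda'$-Lipschitz, with $\Lambda'$ depending only on $\Lambda$ and $T$.

The Jacobian of $f_u$ has $n$ rows. Its Hermite components $f_{u,j}$ therefore satisfy
$$\sum_j j\,\|f_{u,j}\|_2^2=\mathbb E\|\nabla f_u\|_{\rm HS}^2\le\Lambda'^2n.$$
Truncation at the constant degree $d_0=\lceil\Lambda'^2\rceil$ costs at most $\sqrt n$ in $L^2$. The truncation lies in the ball of radius $A\sqrt n$ in a space of dimension $D\le n((k+2)n+1)^{d_0}$. Fix a $\sqrt n$-net of this ball with at most $(1+2A)^D$ elements, and let $\hat f_u$ be the nearest element. The net depends only on $q$, $\delta$ and $L$.

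We now bound the $L^2$ distance from $\hat f_U(g)$ to $V$. The noise in $\tilde Y$ contributes at most $\sqrt{2n}$. The coupling, interpolation, truncation and net each contribute at most $\sqrt n$. Clipping does not increase distance to $V$. Thus $\mathbb E|\hat f_U(g)-V|^2\le36n$.

Round each block of $\hat f_U(g)$ to its largest coordinate, obtaining $Y''\in[q]^L$. Each wrong block contributes at least $A^2/2$ to the squared distance. Hence $\mathbb E\,d_H(Y,Y'')\le\theta L$, and so $\mathbb E\,d_H(Y',Y'')\le2\theta L$.

Let $\sigma_u$ be the law of $Y''$ given $U=u$, followed by the symmetric channel with error probability $2\theta$. It is determined by $\hat f_u$, so these laws lie in a fixed set $\Sigma$ with $\ln|\Sigma|\le L^d$. Keeping only the term $Y''$ in the sum defining $\sigma_U(Y')$, and then applying Fano's inequality,
$$-\mathbb E\ln\sigma_U(Y')\le H(Y''\mid U)+\omega(2\theta)L\le H(Y'\mid U)+2\omega(2\theta)L.$$
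Therefore $D(P_{Y'|U}\|\sigma_U)\le\delta L$. $\square$

## B Full Proof of Theorem 1

Calibration, coverage and the law of $Z^N$ are finitely many averages over the key. By Carathéodory's theorem we may assume that $K$ is finite. Let $P$ be the law of $(K,S,X,Y)$ for a uniformly chosen output. Under $P$, the prompt has law $\pi$ and is independent of $K$.

We repeatedly use two elementary bounds for laws $P,P'$:
$$P[\ln(P/P')<-t]\le e^{-t},\qquad \mathbb E_P(\ln(P/P'))_+\le D(P\|P')+1.\tag{8}$$

We also need that short advice cannot expose many outputs. Let $\mathsf A$ be a finite random variable generated from $K$. Then
$$\sum_iD(P_{Z_i|\mathsf A}\|\mu)\le D(P_{Z^N|\mathsf A}\|\mu^N)=N\Delta+I(\mathsf A;Z^N).$$
Convexity and data processing give
$$D(P_{Y|\mathsf A}\|\nu)\le\Delta+H(\mathsf A)/N.\tag{9}$$

**Lemma 2** (Extracting a description). *Fix $\varepsilon\in(0,1)$, $b$ and $\mathcal Y$, and put $\delta=\varepsilon^2/20$. For all large $L$, consider an $\alpha$-calibrated keyed mechanism under a $b$-local editor, with $\alpha\le e^{-\varepsilon L}$ and $\Delta\le\delta L$. Then $P$ extends to a finite $U$ with $U-(S,X)-Y$ such that, with probability at least $c-\varepsilon$,*
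$$\ln\frac{P(Y\mid U)}{\nu(Y)}\ \ge\ \ln\frac1\alpha+\max\Big\{\ln N,\ \ln\frac{P(S\mid U)}{\pi(S)}\Big\}-\varepsilon L.\tag{10}$$

*Proof.* Put $\kappa=\varepsilon/5$. Apply Lemma 1 to $P_{X|K=k}$ for each $k$. Draw $\sigma$ from the resulting kernel given $(K,X)$, and set $U=(K,\sigma)$. Define
$$a=\ln\frac{P(Y\mid K)}{\nu(Y)},\qquad r=\ln\frac{P(\sigma\mid K,Y)}{P(\sigma\mid K)},\qquad r_S=\ln\frac{P(\sigma\mid K,S)}{P(\sigma\mid K)}.$$
The left side of (10) equals $a+r$. Since $K$ and $S$ are independent, the last logarithm in (10) equals $r_S$.

**Step 1: flagged outputs carry evidence.** By calibration and a change of measure,
$$P\big[\text{flagged},\ a<\ln(1/\alpha)-\kappa L\big]\le e^{-\kappa L}.$$
Note that $\ln(1/\alpha)-\kappa L\ge4\kappa L$.

**Step 2: the cluster pays for the prompt.** Write
$$r_S-r=\ln\frac{P(\sigma\mid K,S)}{P(\sigma\mid K,X)}+\ln\frac{P(\sigma\mid K,X)}{P(\sigma\mid K,Y)}.$$
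By (8), the first term exceeds $\kappa L$ with probability at most $e^{-\kappa L}$. The second has mean $I(\sigma;X\mid K,Y)\le\delta L$. By (8) and Markov's inequality, $r\ge r_S-2\kappa L$ except with probability $\delta/\kappa+o(1)$.

**Step 3: the cluster pays for the volume.** We claim that
$$P\big[a\ge4\kappa L,\ r<\ln N-2\kappa L\big]\le\frac{3\delta}{2\kappa}+o(1).\tag{11}$$
If $\ln N\le\kappa L$, this follows from (8). Otherwise put $M=\lceil Ne^{-\kappa L}\rceil\le2Ne^{-\kappa L}$.

Call a triple $(k,\sigma,y)$ *cheap* if
$$r(k,\sigma,y)<\ln N-2\kappa L\quad\text{and}\quad\sigma(y)\ge e^{-\kappa L}P(y\mid k,\sigma).$$
By Lemma 1 and (8), the second condition fails with probability at most $\delta/\kappa+o(1)$. Let $m(k,y)$ be the conditional probability of being cheap given $(k,y)$.

Draw advice $\mathsf A=(\sigma_1,\dots,\sigma_M)$ i.i.d. from $P_{\sigma|K}$, independently of everything else given $K$. Set
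$$\hat m=\frac1M\sum_{j=1}^M e^{r(K,\sigma_j,Y)}\,\mathbf 1\{(K,\sigma_j,Y)\text{ is cheap}\}.$$
Given $(K,Y)$, its mean is $m(K,Y)$ and its variance is at most $Ne^{-2\kappa L}/M\le e^{-\kappa L}$. Since $P(y\mid k,\sigma)=e^rP(y\mid k)$,
$$\frac1M\sum_j\sigma_j(Y)\ge e^{-\kappa L}P(Y\mid K)\,\hat m.$$

Consider the test that fires when $\frac1M\sum_j\sigma_j(y)\ge e^{2\kappa L}\nu(y)$. It fires whenever $a\ge4\kappa L$ and $\hat m\ge e^{-\kappa L}$. Therefore
$$P[a\ge4\kappa L,\ \text{cheap}]\le\mathbb E|m-\hat m|+e^{-\kappa L}+P[\text{fires}].$$
The test depends only on $\mathsf A$ and $y$. On an independent $Y\sim\nu$, it fires with probability at most $e^{-2\kappa L}$. Since $H(\mathsf A)\le ML^d$, (9) and data processing give
$$P[\text{fires}]\le\frac{\delta L+2e^{-\kappa L}L^d+\ln2}{2\kappa L}.$$
This proves (11).

**Step 4: combine.** The exceptional events have total probability at most $5\delta/(2\kappa)+o(1)<\varepsilon$. Outside them, a flagged output has
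$$a+r\ge\ln(1/\alpha)+\max\{\ln N,r_S\}-3\kappa L.$$
All $o(1)$ terms depend only on $\varepsilon$, $b$, $\mathcal Y$ and $L$. $\square$

**Completing the proof of Theorem 1.** Apply Lemma 2 with $\varepsilon/2$. If its condition on $\Delta$ fails, the theorem is trivial for large $L$.

Otherwise let $p=\mu(s,x)P(u\mid s,x)W(y\mid x)$, defining the kernel arbitrarily off the support of $P$. Under $p$, the variable $U$ is a description. By convexity and Pinsker's inequality, $\mathrm{TV}(P,p)\le\sqrt{\Delta/2}$.

By (8), under $P$ we have $p(S\mid U)\le e^{\varepsilon L/4}P(S\mid U)$ except with probability $e^{-\varepsilon L/4}$. Intersect this event with (10) and pass to $p$, losing at most $\sqrt{\Delta/2}$. By (8) again, under $p$ we have $p(Y\mid U)\ge e^{-\varepsilon L/4}P(Y\mid U)$ except with probability $e^{-\varepsilon L/4}$. Hence
$$\Gamma(N,\alpha e^{\varepsilon L})\ge c-\varepsilon/2-\sqrt{\Delta/2}-2e^{-\varepsilon L/4},$$
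which gives the theorem for large $L$. $\square$

## C Proof of Theorem 3

Here $\mu,\pi,\nu,W$ are single-position laws, and superscripts denote products. We use that $I(U;Y)$ and $I(U;S)$ are uniformly continuous in total variation, with a modulus independent of the alphabet of $U$ (Winter, 2016). In particular, $\Theta(R)$ is continuous in $W$.

**Part (a).** Apply Theorem 2 with $L$ independent copies of a maximizer in (2). The law of large numbers gives the claim with $\Delta=0$.

For a stateless generator, fix $0<2\varepsilon<\Theta(R)-E$. The key consists of
$$M=\big\lceil e^{L(\max\{R,I(U;S)\}+\varepsilon)}\big\rceil$$
i.i.d. codewords $u_m\sim p_U^L$. On prompt $s$, choose $m$ with probability proportional to $p(s\mid u_m)$ and output $X\sim p(\cdot\mid u_m,s)$. If all weights vanish, sample from the model. Flag $y$ if $\nu^L(y)>0$ and some codeword has $p(y\mid u_m)\ge(M/\alpha)\nu^L(y)$. Markov's inequality gives pointwise calibration.

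Compare this with the ideal process in which $m$ is uniform and $(S,X)\sim p(\cdot\mid u_m)$. The ideal coverage tends to one by the law of large numbers. The soft-covering lemma (Cuff, 2013) states that, at a rate above $I(U;S)$, the ideal prompt law given the key has exponentially small expected total variation distance from $\pi^L$. So the two processes can be coupled to disagree at each output with exponentially small probability, and the real coverage tends to one.

Replacing ideal outputs at repeated indices by fresh samples gives an i.i.d. sequence. Each output is replaced with probability at most $N/M$. Thus the real sequence can be coupled with an i.i.d. sequence so that each output differs with an exponentially small probability $\theta$.

The real outputs lie in the support of $\mu^L$, where $|\ln\mu^L|=O(L)$. Writing divergence as cross-entropy minus entropy and applying Fano's inequality gives $\Delta\le h_2(\theta)+O(L\theta)\to0$.

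**Part (b).** Suppose $c\ge2c_0>0$ along a subsequence. Take $0<\varepsilon<\min\{c_0,E,E-\Theta(R)\}$ and apply Lemma 2. Following Tyagi and Watanabe (2020), let $\tilde P$ be $P$ conditioned on the event (10). Then $\tilde P\le P/c_0$. Put
$$D_Y=D(\tilde P_{Y|U}\|\nu^L),\qquad D_S=D(\tilde P_{S|U}\|\pi^L).$$
Nonnegativity of divergence and $D(\tilde P\|P)\le\ln(1/c_0)$ give
$$D_Y\ge\mathbb E_{\tilde P}\ln\frac{P(Y\mid U)}{\nu^L(Y)},\qquad D_S\le\mathbb E_{\tilde P}\ln\frac{P(S\mid U)}{\pi^L(S)}+\ln\frac1{c_0}.$$
By (10), therefore,
$$D_Y\ge(R+E-\varepsilon)L,\qquad D_Y-D_S\ge(E-\varepsilon)L-\ln(1/c_0).\tag{12}$$

Let $U_t=(U,Y_{<t},S_{>t})$, where subscripts now denote positions. For a uniform position $J$, put $U^*=(J,U_J)$, and let $\tilde p$ be the law of $(U^*,S_J,X_J,Y_J)$. The chain rule and convexity give
$$D(\tilde p_{Y|U^*}\|\nu)\ge D_Y/L.\tag{13}$$
Telescoping $D(\tilde P_{Y_{\le t},S_{>t}|U}\|\nu^t\times\pi^{L-t})$ over $t$, which is the Csiszár sum identity, gives
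$$D(\tilde p_{Y|U^*}\|\nu)-D(\tilde p_{S|U^*}\|\pi)=(D_Y-D_S)/L.\tag{14}$$

The law $\tilde p$ is nearly admissible in (2). By the chain rule, convexity and (8),
$$L\,D(\tilde p_{Y|U^*,S,X}\|W)\le D(\tilde P_{Y|U,S,X}\|W^L)\le\ln(1/c_0),$$
$$L\,D(\tilde p_{S,X}\|\mu)\le D(\tilde P_{S,X}\|\mu^L)\le\ln(1/c_0)+(\Delta+1)/c_0=o(L).$$
So $\tilde p$ is within $o(1)$ in total variation of $p=\mu(s,x)\tilde p(u\mid s,x)W(y\mid x)$. By continuity, (12)–(14) imply that, under $p$,
$$I(U^*;Y)-\max\{R,I(U^*;S)\}\ge E-\varepsilon-o(1).$$
This contradicts $E-\varepsilon>\Theta(R)$.

**Part (c).** We may assume $\Delta\le2$. Let $y_0$ be the common output symbol. For small $\theta>0$, write $W=(1-\theta)W'+\theta\delta_{y_0}$, where $W'$ is a channel whose exponent is still negative at $R$.

Let $Y'$ be the output of $W'$, with null law $\nu'^L$. Then $Y$ is obtained by overwriting a random set $B$ of positions of $Y'$ with $y_0$, each independently with probability $\theta$.

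Put $f_K=P_{Y'|K}/\nu'^L$. For any fixed $\varepsilon>0$, the detector $\mathbf 1\{f_K>e^{\varepsilon L}\}$ has level $e^{-\varepsilon L}$. Part (b) applied to $W'$ gives
$$P\big[f_K(Y')>e^{\varepsilon L}\big]\to0.\tag{15}$$

Let $\varphi_{K,B}(y')$ be the original detector applied after overwriting $B$, and let $\psi_K=\mathbb E_B\varphi_{K,B}$. Then $\psi_K$ has the same level and coverage on $Y'$ as $\varphi$ has on $Y$.

Take orthogonal (Efron–Stein) decompositions in $L^2(\nu'^L)$. The component of $\varphi_{K,B}$ on a coordinate set $I$ vanishes if $I$ meets $B$. Cauchy–Schwarz gives
$$\|\psi_K^{=I}\|_2^2\le(1-\theta)^{|I|}\,\mathbb E_B\|\varphi_{K,B}^{=I}\|_2^2.$$
So the part of $\psi_K$ above degree $d_1=\lceil2\varepsilon L/\theta\rceil$ has norm at most $e^{-\varepsilon L}$.

Functions of degree at most $d_1$ form a space of dimension at most $\sum_{j\le d_1}\binom Lj|\mathcal Y|^j$. For small $\varepsilon$ and large $L$, this is at most $e^{RL/2}$. An $e^{-\varepsilon L}$-net of its unit ball therefore has log-size $o(N)$.

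Let $\hat\psi_K$ be the nearest net point to the truncation, clipped to $[0,1]$. Then $\|\psi_K-\hat\psi_K\|_2\le2e^{-\varepsilon L}$, so $\hat\psi_K$ has level at most $\alpha_0+o(1)$. By (15) and Cauchy–Schwarz,
$$\mathbb E_P|\psi_K(Y')-\hat\psi_K(Y')|\le o(1)+2e^{-\varepsilon L/2}\to0.$$
Its coverage is thus at least $c-o(1)$. Apply (9) to $W'$ with advice $\hat\psi_K$, whose entropy is $o(N)$. Pinsker's inequality gives $c\le\alpha_0+\sqrt{\Delta/2}+o(1)$. $\square$
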